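\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Reg}{\mathrm{Reg}^{*}}

\title{Online Learning with Few Permutations:\\ Each Random Bit Halves the Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the local permutations setting of Shamir and Szlak, a learner whose feedback is delayed by $\tau$ rounds may reorder the losses, moving each by at most $M$ positions. A deterministic reordering is useless, and known algorithms use a number of random bits that grows with the horizon $T$. We study what a single random choice among $k$ fixed permutations can achieve. Our main result is that it divides the delay by $k$. For every full-information problem with bounded losses, an algorithm with concave regret bound $R(T)$ without delay yields one with regret $\kappa R(T/\kappa)$ under delay, where $\kappa=1+\tau/k$, up to an additive term independent of $T$. This value of $\kappa$ is optimal for all $\tau$ and $k$. Moreover, $O(\log\tau)$ random bits and a window of $\tau\,\mathrm{polylog}(\tau)$ give regret $(1+o(1))R(T)+\tau\,\mathrm{polylog}(\tau)$. For convex Lipschitz losses and long horizons, we prove matching upper and lower bounds in two regimes. In high dimension, with a window slightly larger than the delay, the minimax regret is $\Theta(\sqrt{T(1+\tau/k)})$. In low dimension, for fixed $k$ and $M\ge\tau$, it is $\Theta(\sqrt{T(1+\tau^k/M^{k-1})})$. The bound of Shamir and Szlak is the case $k=2$ of the latter formula.
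\end{abstract}

\section{Introduction}

Against an adversary, feedback delay has a multiplicative price. Weinberger and Ordentlich \cite{WO} showed that if the best regret without delay is $R(T)$, then the best regret with delay $\tau$ is
\begin{equation}\label{eq:WO}
(1+\tau)\,R\Big(\frac{T}{1+\tau}\Big).
\end{equation}
It is attained by letting $1+\tau$ separate copies of an algorithm take turns. For convex losses this is of order $\sqrt{\tau T}$, a rate that has since been extended to other algorithms and to variable delays (e.g.\ \cite{LSZ,JGS,QK,RAR}). For i.i.d.\ losses, in contrast, delay and parallelism may affect only lower-order terms \cite{AD,DGSX}.

Shamir and Szlak \cite{SS} argued that the sequences forcing \eqref{eq:WO} are brittle. They allowed the learner to move each loss by up to $M$ positions before the game starts. By shuffling consecutive blocks independently, they obtained regret $O(\sqrt{T(1+\tau^2/M)})$ for convex losses and $M\ge\tau$. They also proved that a window below $\tau/3$ does not help, and asked whether their upper bound is tight. Later work has mostly considered a uniform shuffle of the entire sequence \cite{GKL,SKM}. In that model, Bernasconi et al.\ \cite{BCC} obtained regret $O(\sqrt{T\log T}+\tau\log T)$ for prediction with expert advice.

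The window is only one measure of the size of a perturbation. A fixed permutation achieves nothing, however far it moves the losses, since the adversary can undo it in advance. All the benefit comes from the adversary's \emph{uncertainty} about the order. The algorithms above create a great deal of it: $\Theta(T\log M)$ and $\Theta(T\log T)$ bits, respectively. To understand how brittle the worst case is, we ask how much uncertainty is needed. Our learner publishes a list of $k$ permutations, the adversary chooses the losses, and one permutation is drawn from the list and used for the whole game.

We show that in this setting, \eqref{eq:WO} holds with $\tau$ replaced by $\tau/k$. Namely, we give an explicit list and a black-box reduction with regret
\[
\Big(1+\frac{\tau}{k}\Big)\,R\Big(\frac{T}{1+\tau/k}\Big)+O(k\tau^2).
\]
No convexity is needed, and the factor $1+\tau/k$ cannot be improved for any $\tau$ and $k$. A variant reduces both the window and the additive term to $\tau\,\mathrm{polylog}(\tau)$. With $O(\log\tau)$ bits, it recovers the undelayed regret, including its leading constant as $\tau\to\infty$. For comparison, the bound of \cite{SS} reaches $O(\sqrt T)$ only at $M=\Omega(\tau^2)$.

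For convex Lipschitz losses in dimension $d\ge T$, the reduction is minimax optimal. It takes order $\tau$ permutations to remove the effect of the delay, and more generally each bit of entropy can at best halve it. When $d$ is small compared with $T$, a different algorithm does much better: each additional \emph{permutation} divides the delay by about $M/\tau$, and this is also optimal. In that regime, the rate of \cite{SS} is precisely what one coin flip can achieve, and three permutations already improve on it.

The entropy of an arrival order was studied by Kesselheim, Kleinberg and Niazadeh \cite{KKN}, who showed that $\Theta(\log\log T)$ bits are necessary and sufficient for the secretary problem on $T$ items. Like \cite{WO}, our reduction covers the rounds by sequences on which an undelayed algorithm can be run. Gatmiry and Schneider \cite{GS} developed such covers, and lower bounds from sets of mutually invisible rounds, for an arbitrary fixed pattern of visibility. What is new here is that one simulated run serves rounds belonging to \emph{different permutations}. The permutations themselves are convolutional interleavers, familiar from coding theory \cite{Ram,For}. Our use of squared norms on integer boxes was suggested by Behrend's construction \cite{Beh}.

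Section~\ref{sec:setting} fixes the model. Section~\ref{sec:alg} presents the two algorithms, Section~\ref{sec:lower} gives the lower bounds and the resulting minimax rates, and Section~\ref{sec:disc} lists what remains open. Complete proofs are in Appendix~\ref{app}.

\section{Setting and Notation}\label{sec:setting}

\textbf{Online Learning Problems.} A problem consists of an action set $\W$ and a family of admissible finite sequences of losses $h:\W\to\mathbb R$. The family is closed under reordering and under deleting terms. The problem has \emph{range} $B$ if $|h(w)-h(w')|\le B$ for all losses and actions. It has \emph{undelayed regret} $R$ if some algorithm $\A$, possibly randomized and knowing the horizon $m$, has expected regret at most $R(m)$ on every admissible sequence of length $m$. Throughout, $R:[0,\infty)\to[0,\infty)$ is concave and nondecreasing. Regret may be measured against any fixed subset of $\W$. Thus the definition also covers online classification and mistake bounds, where an action is a classifier.

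\textbf{Convex Online Learning.} Here $\W\subset\mathbb R^d$ is compact and convex with nonempty interior. The losses are convex and $1$-Lipschitz in a norm $\|\cdot\|$, and there is a continuous mirror map $\psi:\W\to[0,1]$ that is $1$-strongly convex in this norm. Other constants follow by scaling. Strong convexity at a midpoint shows that $\W$ has diameter at most $\sqrt8<3$. Mirror descent gives $R(m)=O(\sqrt m)$, and on the Euclidean unit ball gradient descent gives $R(m)=\sqrt m$.

\textbf{Learning with Few Permutations.} A permutation $\sigma$ of $[T]=\{1,\dots,T\}$ has \emph{window} $M$ if $|\sigma(i)-i|\le M$ for all $i$. The learner fixes a distribution on at most $k$ such permutations. An oblivious adversary, who knows this distribution and the learning algorithm, chooses $h_1,\dots,h_T$. Then $\sigma$ is drawn and shown to the learner. We refer to the indices $i$ as \emph{items}. Item $i$ is served in round $\sigma(i)$, with a prediction $w_i$, and the regret is
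\[
\E\Big[\sum_{i=1}^T h_i(w_i)\Big]-\inf_{w}\sum_{i=1}^T h_i(w).
\]

\textbf{Delayed Feedback.} As in \cite{SS}, the entire loss function of round $t$ is revealed at the end of round $t+\tau$, where $\tau\ge1$. We write
\[
n=\tau+1
\]
and assume $T\ge n$. Item $i'$ is \emph{visible} to item $i$ under $\sigma$ if $\sigma(i')\le\sigma(i)-n$. The prediction $w_i$ may depend on $\sigma$, on the losses of items visible to $i$, and on internal randomness. We write $\Reg=\Reg(T,d,\tau,M,k)$ for the minimax regret with convex $1$-Lipschitz losses on the Euclidean unit ball of $\mathbb R^d$.

\section{Algorithms and Analysis}\label{sec:alg}

\subsection{The Staggered Simulation Algorithm}

Split the items into $n$ \emph{streams} according to their residue modulo $n$. Our permutations keep each stream in its original order, and only shift the streams relative to one another. Given lags $\ell:\{0,\dots,n-1\}\to\{0,\dots,L\}$, define the \emph{slot} of item $i$ by
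\[
p(i)=i+2n\,\ell(i\bmod n).
\]
Distinct items have distinct slots. The \emph{staggered permutation} with lags $\ell$ serves the items in increasing order of slot.

\begin{lemma}\label{lem:stagger}
The staggered permutation has window $D=2nL$. All but at most $D+n$ items $i$ are \emph{regular}, meaning that every item $i'$ with $p(i')\le p(i)-n$ is visible to $i$.
\end{lemma}

The idea of the algorithm can already be seen for $\tau=1$ and $k=2$. Let the first permutation be the identity, and let the second postpone the odd items by four slots. Consider an undelayed run of $\A$ on an intermediate ordering, in which the odd items are postponed by two slots. Under the first permutation, each even item sees everything that precedes it in this run. Under the second, the same is true of each odd item, apart from a few at the ends. Hence this run can serve the even items in the first case and the odd items in the second. Two more runs, one on each stream alone, serve the rest. The two permutations together are charged for three runs, where treating them separately would require four.

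In general, the algorithm takes two finite sets $U,V$ of nonnegative integer vectors of a common dimension, with $|U|=n$. The basic choice is one-dimensional: $U=\{0,\dots,\tau\}$ and $V=\{0,\dots,k-1\}$. Label the streams by distinct elements of $U$, and let $u_i$ be the label of the stream containing $i$. Each $v\in V$ defines a staggered permutation, with slots
\[
p_v(i)=i+2n\langle v,u_i\rangle .
\]
Each $z$ in the difference set $V-U$ defines a \emph{chain}
\[
C_z=\{i\in[T]:z+u_i\in V\},\qquad\text{sorted by increasing}\quad \mathrm{key}_z(i)=i+n\|z+u_i\|_2^2 .
\]
Distinct items have distinct keys. The chains do not depend on which permutation is drawn.

\begin{algorithm}[h]
\caption{Staggered Simulation}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} an undelayed algorithm $\A$, sets $U,V$
\STATE Draw $v$ uniformly from $V$
\STATE For each $z\in v-U$, start a copy $\A_z$ of $\A$ with horizon $|C_z|$
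\FOR{each item $i$, in increasing order of $p_v(i)$}
\STATE Let $z=v-u_i$
\IF{all predecessors of $i$ in $C_z$ are visible to $i$}
\STATE Feed $\A_z$ those of their losses that it has not yet received, in the order of $C_z$
\STATE Play the next prediction of $\A_z$
\ELSE
\STATE Play an arbitrary action
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each loss is fed to at most $\min\{|V|,n\}$ copies. If $\A$ is deterministic, the draw of $v$ is the only randomness used.

\subsection{Analysis}

\begin{theorem}\label{thm:main}
Consider any problem with range $B$ and undelayed regret $R$. For suitable $U,V$, Algorithm~\ref{alg:main} uses at most $k$ permutations with window $M$ and has regret at most
\[
\kappa\,R(T/\kappa)+B(M+n),
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] $\kappa=1+\tau/k$ and $M=2n\tau(k-1)$, for all $\tau,k\ge1$.
\item[(b)] $\kappa=2\cdot4^r\,n/k$ and $M=2rn\,k^{2/r}$, for every integer $r\ge1$ and all $k\le n$.
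\item[(c)] $\kappa=(1+o(1))(1+\tau/k)$ and $M=n(\log n)^{O(1/\delta)}$, whenever $k\le n^{1-\delta}$ or $k\ge n^{1+\delta}$. Here $\delta\in(0,1)$ is fixed and $\tau\to\infty$, and the estimates are uniform in $k$, $T$ and the problem.
\end{enumerate}
The permutations do not depend on the problem.
\end{theorem}

For $k=1$, part (a) is the reduction of \cite{WO}. For convex losses in any geometry, the leading term is $O(\sqrt{T(1+\tau/k)})$. For strongly convex and exp-concave losses, the logarithmic bounds of \cite{HAK} are multiplied by at most $1+\tau/k$, and the same holds for every mistake bound.

The proof, in Appendix~\ref{app:main}, rests on one identity. If $v=z+u_i$, then
\begin{equation}\label{eq:identity}
p_v(i)-p_v(i')=\mathrm{key}_z(i)-\mathrm{key}_z(i')+n\|u_i-u_{i'}\|_2^2 .
\end{equation}
Thus, compared with its place in the chain that serves it, an item is pushed back by at least $n$ slots relative to every other stream. This absorbs the delay, and it happens for all streams at once because they use different chains. After averaging over $v$, every prediction of every chain is used with the same probability $1/|V|$. The learner therefore pays for $|V-U|/|V|$ undelayed runs. For two intervals, this ratio is $(\tau+k)/k$. Higher-dimensional sets keep the ratio small while reducing the inner products, and with them the window.

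\subsection{Handling Parallel Streams}

Delays often arise because several workers predict at the same time \cite{LSZ,DGSX}. In that case our construction needs no reordering within any worker's data. It is enough to randomize the starting times.

Suppose that workers $u=0,\dots,n-1$ each hold a sequence of adversarially chosen losses, $T$ in total. Once started, a worker serves one loss per step. A loss served at step $s$ is available to its own worker from step $s+1$, and to the others from step $s+\Delta$, where $\Delta\ge1$ is an integer. Regret compares the total loss of all workers with that of a single action. If the workers start together, an adversary can give them identical convex losses and force regret $\Omega(\sqrt{nT})$.

\begin{corollary}\label{cor:parallel}
Draw $v$ uniformly from $\{0,\dots,k-1\}$, and let worker $u$ wait $2\Delta uv$ steps before starting. For every problem with undelayed regret $R$, the workers can achieve regret at most $\kappa R(T/\kappa)$, where $\kappa=1+(n-1)/k$.
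\end{corollary}

With $k\ge n/\varepsilon$, the workers are within a factor $1+\varepsilon$ of a serial learner's guarantee, whatever the communication latency.

\subsection{A Second Algorithm for Low Dimension}

In low dimension, the learner can compensate under one permutation for information that it lacks under another. Say that $\sigma$ \emph{separates} two items if one of them is visible to the other. Given a list $\sigma_1,\dots,\sigma_k$, let $s_{ii'}$ be the number of its entries that separate $i$ and $i'$.

\begin{algorithm}[h]
\caption{Separation-Weighted Exponential Weights}\label{alg:low}
\begin{algorithmic}
\STATE {\bfseries Input:} permutations $\sigma_1,\dots,\sigma_k$, parameters $\lambda,\eta>0$
\STATE Draw $j$ uniformly from $[k]$
\FOR{each item $i$, in increasing order of $\sigma_j(i)$}
\STATE Play the mean of the distribution on $\W$ with density proportional to
\[
\exp\Big(-\lambda\psi(w)-\eta\sum_{i'\text{ visible to }i}\frac{k}{s_{ii'}}\,h_{i'}(w)\Big)
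\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

Exponential weights with a strongly convex regularizer are used in private optimization \cite{GLLST}, and we rely on the same concentration property. The coefficients $k/s_{ii'}$ are inverse probability weights. However, the probability they invert is that of visibility in \emph{either} direction, so they do not give an unbiased estimate of the past losses.

\begin{theorem}\label{thm:low}
Consider convex online learning in dimension $d$, with any norm. Let $k\ge1$, $M\ge0$ and $q=1+\lfloor M/(2n)\rfloor$. With an explicit list of $k$ permutations with window $M$ and suitable $\lambda,\eta$, Algorithm~\ref{alg:low} has regret at most
\[
2\sqrt{T\Big(1+\frac{2\tau}{q^{k-1}}\Big)}+O\Big(k^2(M+\tau)^2\sqrt{d\log T}\Big),
\]
where the implied constant is absolute.
\end{theorem}

The proof is in Appendix~\ref{app:low}. To first order, the effect of knowing $h_{i'}$ on the loss at item $i$ is a covariance. It therefore equals the effect of knowing $h_i$ on the loss at item $i'$. Consequently, a pair of items has no first-order cost once some permutation separates it, in either direction. Our list consists of the identity and $k-1$ staggered permutations, whose lags are the base-$q$ digits of the stream number. Each digit reduces the number of unseparated pairs by a factor of $q$. The dimension enters only through the second-order terms.

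\section{Lower Bounds}\label{sec:lower}

The first lower bound shows that Theorem~\ref{thm:main} is optimal, even among learners with an unlimited window.

\begin{theorem}\label{thm:lowerhigh}
Fix a distribution on at most $k$ permutations of $[T]$, with arbitrary windows. Let $H\le\log_2k$ be its Shannon entropy in bits, and let $N=\lfloor T/n\rfloor$. The following bounds hold for the worst-case regret of every learner using this distribution.
\begin{enumerate}
\item[(a)] For convex $1$-Lipschitz losses on the Euclidean unit ball of $\mathbb R^d$, the regret is at least
\[
\frac nk\sqrt{\min\{d,kN\}}.
\]
It is at least $\sqrt T$ if $d\ge T$, and at least $n\sqrt{N\,2^{-H}}$ if $d\ge kN$.
\item[(b)] For every concave nondecreasing $R$, there is a problem with undelayed regret $R$, depending only on $R$ and $kN$, on which the regret is at least $(n/k)R(kN)$.
\item[(c)] For every integer $m\ge1$, there is a problem with range $2$ and undelayed regret $R\equiv m$, depending only on $m$, on which the regret is at least $(1+\tau\,2^{-H})\,m$ whenever $T\ge mn$.
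\end{enumerate}
\end{theorem}

By (b), when $k\le n$ and $n$ divides $T$, the leading term of Theorem~\ref{thm:main}(a) is within a factor $2$ of the best possible for every rate $R$. Letting $m\to\infty$ in (c) shows that Theorem~\ref{thm:main} fails for any $\kappa<1+\tau/k$, even if the additive term is replaced by an arbitrary function of $\tau$, $k$ and $B$. Part (a) also shows that an additive term growing like $\sqrt d$ is needed in Theorem~\ref{thm:low}.

The construction attacks all the permutations at once. Cut each into batches of $n$ consecutive rounds, and hide a random sign in a separate coordinate for each batch. An item belongs to up to $k$ batches, and its loss is the largest error on the corresponding coordinates. Whichever permutation is drawn, the sign of the current batch is unknown.

The second lower bound matches Theorem~\ref{thm:low}. It extends the blocks of identical losses used in \cite{WO,SS} to sets of items that share a batch in every permutation.

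\begin{theorem}\label{thm:lowerlow}
Let $q=1+\lfloor M/(2n)\rfloor$. For every learner using at most $k$ permutations with window $M$, there are linear $1$-Lipschitz losses on $[-1,1]$ on which its regret is at least
\[
\frac12\sqrt{T\max\Big\{1,\frac{n}{(11q)^{k-1}}\Big\}} .
\]
\end{theorem}

Together, the four theorems give the minimax rates.

\begin{corollary}\label{cor:minimax}
\begin{enumerate}
\item[(a)] Suppose $d\ge T$. If $M\ge2n\tau(k-1)$, then
\[
\sqrt{(T-\tau)\max\{1,n/k\}}\;\le\;\Reg\;\le\;\sqrt{T(1+\tau/k)}+O(k\tau^2).
\]
Moreover, for each fixed $\delta>0$ there is a constant $C_\delta$ such that, uniformly over all $\tau$, $k$, $M\ge C_\delta\, n\min\{k,n\}^{\delta}$ and $T\ge n^{2+2\delta}$,
\[
\Reg=\Theta\Big(\sqrt{T(1+\tau/k)}\Big).
\]
\item[(b)] Suppose $M\ge\tau$ and $d\le T/(M^4\log T)$. Then, with constants depending only on $k$,
\[
\Reg=\Theta\Big(\sqrt{T\big(1+\tau^k/M^{k-1}\big)}\Big).
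\]
\end{enumerate}
\end{corollary}

In the first display, the coefficients of $\sqrt T$ differ by a factor of at most $\sqrt2$. Their ratio tends to $1$ when $k/\tau$ tends to $0$ or to infinity. Theorems~\ref{thm:low} and~\ref{thm:lowerlow} also apply when $k$ grows. For example, in fixed dimension with $M=2(\tau+1)$ and $T\to\infty$, the number of permutations needed for regret $O(\sqrt T)$, uniformly in $\tau$, is $\Theta(\log\tau)$. In particular, the hypothesis of \cite{SS} that windows of size $O(\tau)$ give no significant improvement fails in this regime.

\section{Discussion}\label{sec:disc}

The multiplicative price of delay requires the adversary to know the order of service almost exactly. A single choice among $k$ public schedules divides the delay by $k$, for every full-information problem with bounded losses and for however long the game lasts. In general nothing better is possible, although low-dimensional convex problems need far fewer schedules.

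Several questions remain. We have not determined the minimax regret between the two regimes of Corollary~\ref{cor:minimax}, where the coefficients of $\sqrt d$ in Theorems~\ref{thm:low} and~\ref{thm:lowerhigh} differ. We do not know whether a window of $\tau\,\mathrm{polylog}(\tau)$ allows $\kappa=O(1)$ when $k=\Theta(\tau)$. Finally, the reduction evaluates revealed losses at points that were never played. It therefore does not apply when only a loss value or a single gradient is returned.

\appendix
\section{Proofs}\label{app}

\subsection{Analysis of the Staggered Simulation Algorithm}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:stagger}]
We have $i\le p(i)\le i+D$ and $\sigma(i)=|\{i'\in[T]:p(i')\le p(i)\}|$. This set contains every item $i'\le i-D$ and no item $i'>i+D$. Hence $|\sigma(i)-i|\le D$.

Every integer $t$ with $D<t\le T$ is the slot of an item, namely $t-2n\ell(t\bmod n)\in[T]$. So at least $T-D-n$ items satisfy $D+n<p(i)\le T$. For such an item, the $n$ slots $p(i)-n,\dots,p(i)-1$ are all occupied. Therefore $p(i')\le p(i)-n$ implies $\sigma(i')\le\sigma(i)-n$.
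\end{proof}

\begin{lemma}\label{lem:general}
Let $\kappa=|V-U|/|V|$ and $D=2n\max_{u\in U,v\in V}\langle v,u\rangle$. Algorithm~\ref{alg:main} has window $D$ and regret at most $\kappa R(T/\kappa)+B(D+n)$.
\end{lemma}

\begin{proof}
The window is given by Lemma~\ref{lem:stagger}. Fix $v\in V$ and an item $i$, and put $z=v-u_i$, so that $i\in C_z$. For any item $i'$,
\[
\|z+u_{i'}\|_2^2=\|v\|_2^2-2\langle v,u_i-u_{i'}\rangle+\|u_i-u_{i'}\|_2^2,
\qquad \|z+u_i\|_2^2=\|v\|_2^2 .
\]
Subtracting gives \eqref{eq:identity}.

Suppose that $i'$ precedes $i$ in $C_z$. If $u_{i'}\ne u_i$, then the last term of \eqref{eq:identity} is at least $n$ and the difference of keys is positive. If $u_{i'}=u_i$, then the two items lie in the same stream, and the difference of keys is $i-i'$, a positive multiple of $n$. In both cases $p_v(i')\le p_v(i)-n$. Thus, if $i$ is regular under the permutation $v$, all its predecessors in $C_z$ are visible to it.

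For every $z\in V-U$, consider a complete undelayed run of $\A$ on $C_z$, and let $w_{z,i}$ be its prediction for item $i$. The sequence of losses in this run is admissible and is not random. Hence, for every comparator $w$,
\[
\sum_{i\in C_z}\E\big[h_i(w_{z,i})-h_i(w)\big]\le R(|C_z|).
\]
Given $v$, the copy $\A_z$ serves a single stream, whose items arrive in the order of $C_z$. It therefore follows this run. So on each regular item the algorithm plays $w_{v-u_i,i}$, and each of the remaining items, at most $D+n$ in number, costs at most $B$ more than that prediction would.

The map $(v,i)\mapsto(v-u_i,i)$ is a bijection from $V\times[T]$ onto $\{(z,i):z\in V-U,\ i\in C_z\}$. In particular, $\sum_z|C_z|=|V|T$. Using this bijection and then the concavity of $R$,
\[
\frac1{|V|}\sum_{v\in V}\sum_{i=1}^T\E\big[h_i(w_{v-u_i,i})-h_i(w)\big]
\le\frac1{|V|}\sum_{z\in V-U}R(|C_z|)
\le\frac{|V-U|}{|V|}\,R\Big(\frac{|V|\,T}{|V-U|}\Big).\qedhere
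\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

Since $R$ is concave and $R(0)\ge0$, the quantity $\kappa R(T/\kappa)$ is nondecreasing in $\kappa$. It therefore suffices to bound the two parameters of Lemma~\ref{lem:general} from above.

(a) Take $U=\{0,\dots,\tau\}$ and $V=\{0,\dots,k-1\}$. Then $|V-U|=\tau+k$, and $uv\le\tau(k-1)$.

(b) Let $s=\lceil k^{1/r}\rceil\le2k^{1/r}$, and let $X$ be any set of $k$ points in $\{0,\dots,s-1\}^r$. Take $V=X\times\{0\}$, and let $U$ be any set of $n$ points in $X\times\{1,\dots,\lceil n/k\rceil\}$. Then
\[
|V-U|\le(2s)^r\lceil n/k\rceil\le2\cdot4^rn,\qquad \langle v,u\rangle\le r(s-1)^2\le rk^{2/r}.
\]

(c) If $k\ge n^{1+\delta}$, replace $k$ by $\lceil n^{1+\delta}\rceil$. We will obtain $\kappa\le1+o(1)$ in this case, which suffices for the original $k$. Let $m=\min\{n,k\}$ and $m'=\max\{n,k\}$. Then $m'/m\ge n^\delta$ and $mm'\le n^3$. For large $n$, put
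\[
r=\Big\lfloor\frac{\delta\ln n}{2\ln\ln n}\Big\rfloor,\qquad s=\lceil m^{1/r}\rceil,\qquad t=\lfloor (m')^{1/r}\rfloor .
\]
Both $1/t$ and $(s-1)/t$ are at most $2(m/m')^{1/r}\le2/\ln^2n$.

Let $X$ be any set of $m$ points in $\{0,\dots,s-1\}^r$. Starting from the box $\{0,\dots,t-1\}^r$, enlarge the sides from $t$ to $t+1$ points, one at a time, until the box has at least $m'$ points. This is possible because $t^r\le m'<(t+1)^r$. The resulting box has at most $(1+1/t)m'$ points. Let $Y$ be any $m'$ of them. Take $U$ and $V$ to be $X$ and $Y$, assigned so that $|U|=n$ and $|V|=k$. Then
\[
|V-U|\le m'\Big(1+\frac1t\Big)\Big(1+\frac{s-1}{t}\Big)^r\le m'\Big(1+\frac{2}{\ln^2n}\Big)^{r+1}=(1+o(1))\,m' .
\]
So $\kappa\le(1+o(1))\max\{1,n/k\}\le(1+o(1))(1+\tau/k)$. Finally,
\[
\langle v,u\rangle\le r(s-1)t\le r\,n^{3/r}=(\log n)^{O(1/\delta)}.
\]
This completes the proof. \qed

\subsubsection{Proof of Corollary~\ref{cor:parallel}}

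The $b$th item of worker $u$, denoted $(u,b)$, is served at step $b+2\Delta uv$. For $-(n-1)\le z\le k-1$, let $C_z$ contain the items of all workers $u$ with $0\le z+u<k$. Sort it by the key $b+\Delta(z+u)^2$, breaking ties by worker number. Worker $u$ simulates $\A$ on $C_{v-u}$.

Suppose that $(u',b')$ precedes $(u,b)$ in this chain. As in \eqref{eq:identity}, the difference between their steps equals the difference between their keys plus $\Delta(u-u')^2$. It is therefore at least $\Delta$ if $u'\ne u$, and at least $1$ if $u'=u$. Every required loss is thus available. The last display in the proof of Lemma~\ref{lem:general}, with $n+k-1$ chains, gives the bound. \qed

\subsection{Analysis of Separation-Weighted Exponential Weights}\label{app:low}

We use the following Poincar\'e inequality, a standard consequence of the logarithmic Sobolev inequality of Bobkov and Ledoux \cite[Proposition~3.1]{BL}. If a distribution on a convex body has density proportional to $e^{-\Phi}$, where $\Phi$ is $\lambda$-strongly convex in a norm $\|\cdot\|$, then every Lipschitz function $g$ satisfies
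\[
\mathrm{Var}(g)\le\lambda^{-1}\,\E\|\nabla g\|_*^2 .
\]
If $g$ is $1$-Lipschitz and centered, then $\E g^2\le1/\lambda$. Applying the inequality to $g^2$ gives $\E g^4\le(\E g^2)^2+4\E g^2/\lambda\le5/\lambda^2$. By H\"older's inequality, any centered $1$-Lipschitz functions $g_1,g_2,g_3$ satisfy
\begin{equation}\label{eq:moments}
|\E g_1g_2|\le\lambda^{-1},\qquad |\E g_1g_2g_3|\le3\lambda^{-3/2}.
\end{equation}

\begin{lemma}\label{lem:pairs}
Let $\sigma_1,\dots,\sigma_k$ have window $M$, and let $P$ be the number of unordered pairs of distinct items that none of them separates. Set $\lambda=d\ln T$ and $\eta=\gamma\lambda$, where $\gamma=2/\sqrt{T+2P}$. Then Algorithm~\ref{alg:low} has regret at most
\[
2\sqrt{T+2P}+36k^2(2M+\tau)^2\sqrt{d\ln T}+3 .
\]
\end{lemma}

\begin{proof}
For $a\in[0,\infty)^T$, define
\[
Z(a)=\int_\W\exp\Big(-\lambda\psi(w)-\eta\sum_{l=1}^Ta_lh_l(w)\Big)dw,\qquad F(a)=-\frac1\eta\ln Z(a).
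\]
Let $\nu_a$ be the distribution obtained by normalizing the integrand. Differentiating under the integral,
\[
\partial_iF=\E_{\nu_a}h_i,\qquad \partial_i\partial_lF=-\eta\,\mathrm{Cov}_{\nu_a}(h_i,h_l),
\]
and each third derivative is $\eta^2$ times a mixed third central moment. Since $a\ge0$, the potential of $\nu_a$ is $\lambda$-strongly convex. So by \eqref{eq:moments}, throughout $[0,\infty)^T$,
\begin{equation}\label{eq:derivs}
|\partial_i\partial_lF|\le\gamma,\qquad|\partial_i\partial_l\partial_{l'}F|\le\varepsilon:=3\gamma^2\sqrt\lambda .
\end{equation}

\emph{The undelayed learner.} Let $a^i$ be the indicator vector of $\{l:l<i\}$. By \eqref{eq:derivs}, $F(a^{i+1})-F(a^i)\ge\partial_iF(a^i)-\gamma/2$.

Let $w^*$ minimize the total loss. We bound the telescoping sum by the usual volume argument (as in \cite{HAK}). The set $(1-1/T)w^*+\W/T$ lies in $\W$ and has volume $T^{-d}\,\mathrm{vol}(\W)$. On this set, the total loss exceeds its minimum by at most $3$. Since $0\le\psi\le1$,
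\[
Z(a^{T+1})\ge T^{-d}\,\mathrm{vol}(\W)\exp\Big(-\lambda-\eta\sum_ih_i(w^*)-3\eta\Big),\qquad Z(a^1)\le\mathrm{vol}(\W).
\]
As $(\lambda+d\ln T)/\eta=2/\gamma$, we obtain
\begin{equation}\label{eq:undelayed}
\sum_i\partial_iF(a^i)\le\sum_ih_i(w^*)+3+\frac2\gamma+\frac{\gamma T}2 .
\end{equation}

\emph{Expanding around it.} Let $a^{i,j}$ be the vector of weights used for item $i$ under $\sigma_j$. Its $l$th entry is $k/s_{il}$ if $l$ is visible to $i$, and $0$ otherwise. By Jensen's inequality, the algorithm's loss on this item is at most $\partial_iF(a^{i,j})$.

Put $K=2M+\tau$. If $|i-l|>K$, then under every permutation the smaller of the two items is visible to the larger. Hence $a^{i,j}-a^i$ is supported on $\{l:0<|i-l|\le K\}$. Its entries have absolute value at most $k$, so its $\ell_1$ norm is at most $2kK$. The segment from $a^i$ to $a^{i,j}$ lies in $[0,\infty)^T$. Taylor's theorem and \eqref{eq:derivs} therefore give
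\begin{equation}\label{eq:taylor}
\frac1k\sum_{j=1}^k\partial_iF(a^{i,j})\le\partial_iF(a^i)+\sum_l\beta_{il}\,\partial_i\partial_lF(a^i)+2\varepsilon k^2K^2,
\qquad \beta_{il}:=\frac1k\sum_{j=1}^ka^{i,j}_l-a^i_l .
\end{equation}

\emph{Cancellation.} Fix $i\ne l$. Each permutation separating the two items contributes $k/s_{il}$ to exactly one of $a^{i,j}_l$ and $a^{l,j}_i$. So $\frac1k\sum_j(a^{i,j}_l+a^{l,j}_i)$ equals $1$ if $s_{il}>0$, and equals $0$ otherwise. Also $a^i_l+a^l_i=1$. It follows that
\[
|\beta_{il}|\le1,\qquad\beta_{il}+\beta_{li}=-\mathbf 1\{s_{il}=0\}.
\]
When \eqref{eq:taylor} is summed over $i$, a pair $\{i,l\}$ with $|i-l|\le K$ contributes
\[
(\beta_{il}+\beta_{li})\,\partial_i\partial_lF(a^i)+\beta_{li}\big(\partial_i\partial_lF(a^l)-\partial_i\partial_lF(a^i)\big)
\le\gamma\,\mathbf 1\{s_{il}=0\}+\varepsilon K,
\]
where we used \eqref{eq:derivs} and $\|a^l-a^i\|_1\le K$. There are at most $TK$ such pairs, and the other pairs contribute nothing. Together with \eqref{eq:undelayed}, this bounds the regret by
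\[
3+\frac2\gamma+\frac\gamma2(T+2P)+3\varepsilon k^2K^2T .
\]
The two middle terms sum to $2\sqrt{T+2P}$. Since $\gamma^2\le4/T$, we have $\varepsilon T\le12\sqrt\lambda$, which proves the lemma.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:low}}

Let $\sigma_k$ be the identity. For $1\le j<k$, let $\sigma_j$ be the staggered permutation with lags
\[
\ell_j(\rho)=\lfloor\rho/q^{j-1}\rfloor\bmod q,\qquad\rho\in\{0,\dots,n-1\}.
\]
By Lemma~\ref{lem:stagger}, these permutations have window $2n(q-1)\le M$. At most $k(M+n)$ items fail to be regular in at least one of them.

Consider a pair $l<i$ that no permutation separates. Since the identity is on the list, $i-l<n$. At most $2nk(M+n)$ such pairs contain an item that is not always regular.

Suppose now that both items are regular in every permutation. If their lags differed in some $\sigma_j$, their slots would differ by more than $n$, and $\sigma_j$ would separate them. Hence the residues $i\bmod n$ and $l\bmod n$ are congruent modulo $q^{k-1}$. For fixed $i$, the items $l$ with $0<i-l<n$ have distinct residues, all different from that of $i$. At most $\tau/q^{k-1}$ of these residues satisfy the congruence. Therefore
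\[
P\le T\tau/q^{k-1}+2nk(M+n).
\]
The theorem follows from Lemma~\ref{lem:pairs} and the inequality $\sqrt{x+y}\le\sqrt x+\sqrt y$. \qed

\subsection{Proof of Theorem~\ref{thm:lowerhigh}}

We draw the losses at random, independently of the learner's randomness. A lower bound on the average regret then holds for some fixed sequence.

Given sets $I_1,\dots,I_m\subseteq[T]$ and magnitudes $\theta_1,\dots,\theta_m\ge0$, let $w^*_x=\pm\theta_x$ with independent uniform signs, and set
\begin{equation}\label{eq:hidden}
h_i(w)=\max_{x:\,i\in I_x}|w_x-w^*_x|,
\end{equation}
where an empty maximum is $0$. These losses are convex, nonnegative, $1$-Lipschitz in the Euclidean norm, and zero at $w^*$. So whenever $w^*\in\W$, the regret equals the learner's expected total loss.

\begin{lemma}\label{lem:hidden}
Suppose that $i\in I_x$ and that no item of $I_x$ is visible to $i$ under $\sigma$. Given $\sigma$, the learner's expected loss on item $i$ is at least $\theta_x$.
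\end{lemma}

\begin{proof}
Condition also on the learner's internal randomness and on all signs except that of $w^*_x$. The losses visible to $i$ are then fixed, and so is the prediction $w$. Its expected loss is at least $\frac12|w_x-\theta_x|+\frac12|w_x+\theta_x|\ge\theta_x$.
\end{proof}

Let the learner choose $\sigma_j$ with probability $\pi_j$, for $j\in[k]$, allowing zero probabilities. By Jensen's inequality,
\[
\max_j\pi_j\ge\|\pi\|_2^2\ge2^{-H}.
\]
For $j\in[k]$ and $b\in[N]$, define the \emph{batch}
\[
I_{j,b}=\{i:(b-1)n<\sigma_j(i)\le bn\}.
\]
For fixed $j$ the batches are disjoint. Under $\sigma_j$, no item of $I_{j,b}$ is visible to another. So if the sets in \eqref{eq:hidden} are the batches indexed by some $J\subseteq[k]\times[N]$, Lemma~\ref{lem:hidden} shows that the learner's expected total loss is at least
\begin{equation}\label{eq:batches}
n\sum_{(j,b)\in J}\pi_j\,\theta_{j,b}.
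\end{equation}

(a) Let $m=\min\{d,kN\}$. Let $J$ consist of the $m$ pairs $(j,b)$ with the largest values of $\pi_j$, so that $\sum_J\pi_j\ge m/k$. Take all magnitudes equal to $1/\sqrt m$, and set any unused coordinates of $w^*$ to zero. Then $\|w^*\|_2=1$, and \eqref{eq:batches} is at least $n\sqrt m/k$.

If $d\ge kN$, we may instead use all batches, with $\theta_{j,b}=\pi_j/(\sqrt N\|\pi\|_2)$. Again $\|w^*\|_2=1$, and \eqref{eq:batches} equals $n\sqrt N\|\pi\|_2\ge n\sqrt{N2^{-H}}$.

If $d\ge T$, take $I_x=\{x\}$ and $\theta_x=1/\sqrt T$ for $x\in[T]$. Lemma~\ref{lem:hidden} gives regret at least $\sqrt T$.

\medskip
For the remaining parts, define a problem $\mathcal Q(m,\theta)$ with $\W=[-\theta,\theta]^m$. Its admissible sequences are those of the form \eqref{eq:hidden}, with arbitrary sets and a common $w^*\in\{\pm\theta\}^m$. Its range is $2\theta$. A revealed loss determines the coordinates of $w^*$ that it involves. An undelayed learner can play the known coordinates of $w^*$, and zero elsewhere. It loses $\theta$ in a round involving a new coordinate, and nothing in any other round. Its regret over $t$ rounds is thus at most $\theta\min\{m,t\}$.

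(b) Take $m=kN$ and $\theta=R(m)/m$. Since $R$ is nonnegative, concave and nondecreasing, $\theta\min\{m,t\}\le R(t)$ for all $t$. Hence $\mathcal Q(m,\theta)$ has undelayed regret $R$. Using all batches, \eqref{eq:batches} equals $nN\theta=(n/k)R(kN)$.

(c) Take $\mathcal Q(m,1)$, let $j$ maximize $\pi_j$, and use the disjoint sets $I_{j,1},\dots,I_{j,m}$. Under $\sigma_j$, Lemma~\ref{lem:hidden} applies to all $nm$ of their items. Under any other permutation, it applies to the first item served from each set. The regret is therefore at least
\[
\pi_jnm+(1-\pi_j)m=(1+\tau\pi_j)m\ge(1+\tau2^{-H})m .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lowerlow}}

Let $\sigma_1,\dots,\sigma_k$ list the learner's permutations, with repetitions if necessary. Partition the items into cells according to the vector $(\lceil\sigma_j(i)/n\rceil)_{j\in[k]}$. Give each cell $c$ an independent uniform sign $\alpha_c$, and let $h_i(w)=\alpha_cw$ for $i\in c$.

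Under each of the permutations, no item is visible to another item of its cell. The prediction on an item of $c$ is thus independent of $\alpha_c$, and the learner's expected loss is zero. By Khintchine's inequality, the expected regret is
\[
\E\Big|\sum_c\alpha_c|c|\Big|\ge\sqrt{\frac12\sum_c|c|^2}.
\]

The first coordinate of a cell takes at most $\lceil T/n\rceil\le2T/n$ values. Fix one of them. Since $|\sigma_j(i)-\sigma_1(i)|\le2M$, each $\sigma_j(i)$ then lies in an interval of $n+4M$ integers. So each further coordinate takes at most $3+4M/n\le11q$ values. There are thus at most $(2T/n)(11q)^{k-1}$ nonempty cells. By the Cauchy--Schwarz inequality,
\[
\sum_c|c|^2\ge\frac{nT}{2(11q)^{k-1}}.
\]
Also $\sum_c|c|^2\ge T$, and the theorem follows. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}

(a) If $k\le n$, then $kN\le T\le d$, and Theorem~\ref{thm:lowerhigh}(a) gives the lower bound $\sqrt{(n/k)\,nN}\ge\sqrt{(n/k)(T-\tau)}$. If $k>n$, use its bound $\sqrt T$. The first upper bound is Theorem~\ref{thm:main}(a), with $R(m)=\sqrt m$ and $B=2$.

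For the second claim, apply Theorem~\ref{thm:main}(b) with $\min\{k,n\}$ permutations, $r=\lceil2/\delta\rceil$ and $C_\delta=2r$. The leading term is $O(\sqrt{T(1+\tau/k)})$, and the additive term is $O(n^{1+\delta})=O(\sqrt T)$. The lower bound has the same order, since $T\ge2n$ and $1+\tau/k\le2\max\{1,n/k\}$.

(b) For $M\ge\tau$ we have $M/(4\tau)\le q\le2M/\tau$. Under the assumption on $d$, the additive term in Theorem~\ref{thm:low} is $O(k^2\sqrt T)$, which gives the upper bound. Theorem~\ref{thm:lowerlow}, applied to the first coordinate of the ball, gives the lower bound. \qed

\end{document}
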